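# Globalizing Gauss-Newton in the Norm of an Accumulated Quasi-Newton Preconditioner: One Secant Pair Separates $\epsilon^{-2}$ from Exponential Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Steihaug-Toint method measures the trust region in the norm of its preconditioner. When unsafeguarded BFGS updates are accumulated in this preconditioner over successive Gauss-Newton iterations, the norms need not be uniformly equivalent, and the classical convergence theory does not apply. We determine the worst-case order of complexity of the resulting method for quadratically penalized nonlinear least squares. We work in exact arithmetic and use a bounded number of leading conjugate directions of each accepted step for the updates. We assume that the Gauss-Newton matrices stay within a fixed factor of a reference matrix, in whose norm the gradient is Lipschitz continuous.

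If directions cut by the trust-region boundary are discarded, a gradient of norm at most $\epsilon$ is found in $\exp(O(\epsilon^{-2}))$ iterations. This is sharp: $3^{1/\epsilon^2}$ iterations are needed on a family of two-variable problems with uniformly bounded and Lipschitz Jacobians. If the first direction is always kept, $O(\epsilon^{-2})$ iterations suffice. The conditioning of the reference matrix then enters only through an additive term, the log-determinant of the initial dual-space Hessian.

**Keywords:** Data assimilation, trust-region methods, quasi-Newton preconditioning, conjugate gradients, worst-case complexity

## 1 Introduction

Nonlinear least-squares problems with a quadratic penalty are at the core of variational data assimilation. They are usually solved by Gauss-Newton iterations, each of which calls the preconditioned conjugate-gradient (PCG) method. Two devices are commonly added. The first improves the preconditioner by BFGS updates along the directions that PCG has generated (Morales and Nocedal 2000, Tshimanga, Gratton, Weaver and Sartenaer 2008). The second stops PCG on the boundary of a trust region (Toint 1981, Steihaug 1983). The two are coupled, because this truncation requires the region to be measured in the norm defined by the preconditioner.

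Gratton, Gürol and Toint (2013) combine both devices and show how to implement them in the space of observations. For global convergence they rely on standard trust-region theory, which assumes that the norms used at different iterations are uniformly equivalent (Conn, Gould and Toint 2000, Chapter 6). For bounded Jacobians, this holds if the preconditioner is rebuilt at every iteration from a bounded number of pairs. It may fail if each update is applied to the current preconditioner: we shall see the condition number grow like $9^j$ over $j$ updates, although all Gauss-Newton matrices are well conditioned. To our knowledge, neither convergence nor complexity has been established for this accumulated preconditioner.

We settle both questions under Assumption A below, for updates that use at most $\ell$ leading directions of each accepted step. The answer depends on what is done with the direction that meets the boundary.

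- If this direction is **discarded**, a subsequence of the gradients tends to zero, but the worst-case complexity is $\exp(\Theta(\epsilon^{-2}))$ (Theorems 3.1 and 3.3). Preconditioning can thus make the method exponentially slower than no preconditioning. This is the rule implicit in Algorithm 3.2 of Gratton et al. (2013), which exits at the boundary before forming the product needed to store that direction.
- If the first direction is always **kept**, even when it is cut, the complexity is $O(\epsilon^{-2}+\mathcal I)$, where $\mathcal I$ is the log-determinant of the initial dual-space Hessian (Theorem 2.6). The constant depends on $\ell$, on the algorithmic parameters and on the factor $\chi$ of Assumption A. It does not depend on the dimensions or on the conditioning of the reference matrix. One inner iteration per linearization is enough.

Earlier analyses of these preconditioners concern their effect on a fixed or perturbed linear system (Gratton, Sartenaer and Tshimanga 2011, Diouane, Gürol, Mouhtal and Orban 2026). Dunagan and Harvey (2007) use a potential function to amortize the construction of a preconditioner over several linear systems. Trace and determinant arguments for BFGS are due to Powell (1976) and Byrd and Nocedal (1989). For strongly convex problems, they lead to bounds with an additive log-determinant (Rodomanov and Nesterov 2021, Jin, Jiang and Mokhtari 2024).

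We use these ideas, but they only control the average quality of the directions. This does not suffice here, since one very poor direction can reduce the radius for arbitrarily many later iterations. Our main new tool is a potential that also depends on the gradient (Lemma 2.3). It shows that the preconditioner can hardly deteriorate while the steps are short.

Exponential trust-region complexity is known when the model Hessians are allowed to grow linearly (Powell 2010, Diouane, Habiboullah and Orban 2024). In our example they are bounded, and the slowdown is produced by the BFGS formula itself. The technique of prescribing the iterates and then interpolating is that of Cartis, Gould and Toint (2010).

Section 2 states the method and analyzes the rule that keeps the first direction. Section 3 treats the rule that discards cut directions, and Section 4 concludes. An interpolation lemma is proved in the appendix.

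## 2 Trust Regions in a Quasi-Newton Norm

### 2.1 Problem Formulation

We minimize

$$f(x)=\tfrac12\|x-x_b\|_{B^{-1}}^2+\tfrac12\|\mathcal H(x)-y\|_{R^{-1}}^2, \tag{2.1}$$

where $\mathcal H:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, $B$ and $R$ are symmetric positive definite, and $\|x\|_M^2=x^TMx$. At the iterate $x_k$, let

$$g_k=\nabla f(x_k),\qquad H_k=\mathcal H'(x_k),\qquad A_k=B^{-1}+H_k^TR^{-1}H_k .$$

The Gauss-Newton model predicts the decrease $D_k(s)=-g_k^Ts-\frac12s^TA_ks$ for a step $s$. We write $\log^+t=\max(0,\log t)$ and

$$F=f(x_0)-\inf f,\qquad \mathcal I=\log\det(BA_0)=\log\det(I_m+R^{-1}H_0BH_0^T).$$

The last matrix is the one on which the dual-space solver of Gratton et al. (2013) operates.

**Assumption A.** *There are a symmetric positive definite matrix $W$ and a number $\chi\ge1$ such that, for every $k$, every trial step $s$ at $x_k$ and every $t\in[0,1]$,*

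$$W\preceq A_k\preceq\chi W,\qquad \|\nabla f(x_k+ts)-g_k\|_{W^{-1}}\le\chi t\|s\|_W. \tag{2.2}$$

The algorithm knows neither $W$ nor $\chi$, and our bounds hold for every admissible pair. Stationarity is measured by $\|g_k\|_{W^{-1}}$, which dominates the energy norm $\|g_k\|_{A_k^{-1}}$.

If the Jacobian is bounded and $\nabla f$ is Lipschitz continuous, one may take $W=B^{-1}$. Another choice makes $\chi$ independent of the size of the Jacobian.

**Lemma 2.1** *Suppose that $x\mapsto R^{-1/2}\mathcal H'(x)B^{1/2}$ is $L$-Lipschitz from $\|\cdot\|_{B^{-1}}$ to the spectral norm, and let $\theta=L\sqrt{2f(x_0)}$. If $f(x_k)\le f(x_0)$ and $D_k(s)\ge0$ for all iterates and trial steps, then Assumption A holds with $\chi=36(1+\theta)^2$.*

**Proof.** Change variables so that $B=I$, $R=I$, $x_b=0$ and $y=0$, and let $\varrho=\sqrt{2f(x_0)}$. The model is convex and is at most $f(x_0)$ at $0$ and at $s$. Hence $z=x_k+ts$ satisfies $\|z\|\le\varrho$ and $\|\mathcal H(x_k)+tH_ks\|\le\varrho$. With $H=\mathcal H'(z)$, it follows that $\|H-H_0\|\le2\theta$ and $L\|\mathcal H(z)\|\le\theta(1+2\theta)$.

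Put $\varsigma=1+8\theta^2$ and $W=\frac12(I+H_0^TH_0/\varsigma)$. The inequality $H_0^TH_0\preceq2H^TH+8\theta^2I$, and the same one with $H$ and $H_0$ exchanged, give

$$W\preceq I+H^TH\preceq4\varsigma W.$$

For almost every $t$, the derivative of $\nabla f(x_k+ts)$ is $(I+H^TH)s$ plus a vector of norm at most $\theta(1+2\theta)\|s\|$. Since $I\preceq2W$, (2.2) holds with the constant $4\varsigma+2\theta(1+2\theta)\le36(1+\theta)^2$. □

### 2.2 Solving the linearized problem

PCG with preconditioner $P_k$, applied to $A_ks=-g_k$ from $s=0$, generates conjugate directions $p_0,p_1,\dots$ and model gradients $r_0=g_k,r_1,\dots$. The norm $\|s\|_{P_k^{-1}}$ increases along the polygonal path through its iterates (Steihaug 1983).

The Steihaug-Toint step for the radius $\Delta$ is the point where this path reaches $\|s\|_{P_k^{-1}}=\Delta$, unless an inner stopping rule ends the path earlier. Any deterministic stopping rule that allows at least one iteration may be used. A direction of the step is *complete* if its full PCG step ends strictly inside the region, and *cut* otherwise. Only the last direction can be cut.

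The BFGS update of a preconditioner $P$ along $p$, with $q=A_kp$, is

$$P_+=\Big(I-\frac{pq^T}{p^Tq}\Big)P\Big(I-\frac{qp^T}{p^Tq}\Big)+\frac{pp^T}{p^Tq}. \tag{2.3}$$

**Algorithm 2.1: Gauss-Newton with an accumulated quasi-Newton norm**

Choose $0<\eta_1\le\eta_2<1$, $0<\gamma_1<1<\gamma_2$, $\Delta_0>0$ and an integer $\ell\ge1$. Set $P_0=B$. For $k=0,1,\dots$, while $g_k\ne0$:

1. Set $\Delta=\Delta_k$.
2. Compute the Steihaug-Toint step $s$ and the ratio $\rho=(f(x_k)-f(x_k+s))/D_k(s)$.
3. If $\rho<\eta_1$, set $\Delta=\gamma_1\|s\|_{P_k^{-1}}$ and return to Step 2.
4. Set $s_k=s$ and $x_{k+1}=x_k+s$. Set $\Delta_{k+1}=\gamma_2\Delta$ if $\rho\ge\eta_2$ and $s$ is on the boundary, and $\Delta_{k+1}=\Delta$ otherwise.
5. Obtain $P_{k+1}$ from $P_k$ by applying (2.3) along the first $\ell_k$ directions of $s_k$.

We compare two ways of choosing $\ell_k$.

- **Rule K (keep).** Any choice with $1\le\ell_k\le\ell$ is allowed. The first direction is therefore used even if it is cut.
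- **Rule D (discard).** $\ell_k$ is the smaller of $\ell$ and the number of complete directions of $s_k$.

Algorithm 2.1 is stated in the primal space, and we do not consider how pairs from different linearizations might be stored in the dual space. Its region is centred at $x_k$, as in problem (3.1)-(3.2) of Gratton et al. (2013), whereas their listings start the inner iteration at $x_b-x_k$.

The algorithm is invariant under linear changes of variables. **In the remaining proofs of upper bounds we therefore take $W=I$.** For a positive definite $P$ and $r\ne0$, define

$$b(P,r)=\frac{\|r\|^2}{r^TPr},\qquad c(P,r)=\frac{\|Pr\|^2}{r^TPr}.$$

A large $b$ means that $P$ is too small, as seen from $r$, and a large $c$ that it is too large.

**Lemma 2.2** *Suppose that Assumption A holds with $W=I$, and consider iteration $k$.*

*(i) If $P^{(i)}$ is obtained by updating $P_k$ along $p_0,\dots,p_{i-1}$, then $p_i=-P^{(i)}r_i$.*

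*(ii) $D_k$ increases along the path, where it satisfies $D_k(s)\ge\frac12s^TA_ks$. A complete direction $p_i$ contributes at least $\|r_i\|^2/(2\chi bc)$ to it, with $b$ and $c$ evaluated at $(P^{(i)},r_i)$.*

*(iii) Evaluate $b$ and $c$ at $(P_k,g_k)$, and let $\widehat\Delta_k=(1-\eta_2)\|g_k\|/(\chi c\sqrt b)$. If $\Delta_k\le\widehat\Delta_k$, then $\Delta_{k+1}=\gamma_2\Delta_k$. In all cases a step is accepted, with a radius $\Delta$ such that*

$$\Delta\ge\min(\Delta_k,\gamma_1\widehat\Delta_k),\qquad D_k(s_k)\ge\frac12\min\Big(\frac{\Delta\|g_k\|}{\sqrt b},\frac{\|g_k\|^2}{\chi bc}\Big). \tag{2.4}$$

**Proof.** Part (i) is the relation between BFGS and PCG of Nazareth (1979). By conjugacy,

$$P^{(i)}=V^TP_kV+\sum_{j<i}\frac{p_jp_j^T}{p_j^Tq_j},\qquad V=I-\sum_{j<i}\frac{q_jp_j^T}{p_j^Tq_j}.$$

Since $r_i$ is orthogonal to the earlier directions, $P^{(i)}r_i=V^TP_kr_i$. This is the $A_k$-orthogonalization of $P_kr_i$ against these directions, which is $-p_i$.

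A point of the path has the form $s=\sum t_ip_i$ with $0\le t_i\le\alpha_i$, where $\alpha_i=r_i^TP^{(i)}r_i/p_i^Tq_i\ge1/(\chi c)$. Then $D_k(s)=\sum(\alpha_it_i-\frac12t_i^2)\,p_i^Tq_i$. This gives (ii) and the second inequality of (2.4).

Let $a=g_k^TP_kg_k$. A trial step with $\|s\|_{P_k^{-1}}\le\widehat\Delta_k$ is $s=tp_0$ with $t\le(1-\eta_2)/(\chi c)<\alpha_0$, so it lies on the boundary. By (2.2),

$$f(x_k)-f(x_k+s)\ge ta-\tfrac12\chi t^2ca\ge\eta_2ta\ge\eta_2D_k(s).$$

Such a step is accepted and enlarges the radius. Every rejected step therefore has norm larger than $\widehat\Delta_k$, and (iii) follows. □

### 2.3 Accumulated Quasi-Newton Preconditioners

By Lemma 2.2(i), every update is made along $p=-Pr$ for some model gradient $r$, which we may scale to unit length. Write $M=P^{-1}$, $b=b(P,r)$, $c=c(P,r)$ and $z=bPr$. Then

$$r^Tz=1,\qquad Mz=br,\qquad\|z\|^2=bc.$$

If $A$ is the current Gauss-Newton matrix, set $\tau=z^TAz\ge bc$ and $v=Az/\sqrt\tau$, so that $\|v\|^2\le\chi$. The direct form of (2.3) and its determinant are

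$$M_+=M-b\,rr^T+vv^T,\qquad\det M_+=\frac\tau b\det M. \tag{2.5}$$

On the hyperplane orthogonal to $r$, the update can only increase $M$. We now construct a potential that captures this fact and is stable under small changes of $r$. Fix $\sigma\in(0,\frac12]$, let $\sigma'=\sigma^2/\chi$ and $\beta=\log(\chi/\sigma)$, and define

$$\Psi(M)=\log\det(I+\sigma M^{-1}),\qquad h(M,r)=\log\frac{r^T(M+\sigma'I)^{-1}r}{r^T(M+\sigma I)^{-1}r},\qquad\Phi=\Psi-h.$$

Note that $0\le h\le\beta$.

**Lemma 2.3** *If $I\preceq A\preceq\chi I$, the update (2.5) satisfies*

$$\Psi(M_+)-\Psi(M)\le\log(2\chi)-\log^+(\sigma c), \tag{2.6}$$

$$\Phi(M_+,r)-\Phi(M,r)\le4\sigma-\log^+\!\big(\sigma^2c/(2\chi^2)\big). \tag{2.7}$$

*Moreover, if $r'$ is a unit vector and $\zeta=\|r'-r\|\sqrt{b(1+\sigma c)/\sigma'}\le\frac12$, then*

$$h(M,r')-h(M,r)\le6\zeta. \tag{2.8}$$

**Proof.** Let $S=M-brr^T+\sigma I$. Since $S\succeq\sigma I$, we have $\det(M_++\sigma I)\le(1+\chi/\sigma)\det S$. Also,

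$$\frac{\det S}{\det(M+\sigma I)}=1-b\,r^T(M+\sigma I)^{-1}r=b\sigma\,r^TP(M+\sigma I)^{-1}r\le\min(1,\sigma c).$$

Together with $\det M/\det M_+\le1/c$, these bounds give (2.6).

Next, let the columns of $U$ be an orthonormal basis of $r^\perp$. For every positive definite $T$,

$$\det(U^TTU)=r^TT^{-1}r\,\det T,\qquad \frac1{r^TT^{-1}r}=\min_{r^Tx=1}x^TTx. \tag{2.9}$$

With $Q=U^TMU$, it follows that

$$\Phi(M,r)=\log\det(Q+\sigma I)-\log\det M+\log\pi(M),\qquad\pi(M)=\min_{r^Tx=1}x^T(M+\sigma'I)x.$$

The update replaces $Q$ by $Q+uu^T$, where $u=U^Tv$. It thus multiplies $\det(Q+\sigma I)$ by $1+X$, where $X=u^T(Q+\sigma I)^{-1}u\le\chi/\sigma$.

By (2.9), $\pi(M)\ge b$. To bound $\pi(M_+)$, write $x=z+Uw$. Since $\sigma'\le\sigma/2$,

$$x^TM_+x=w^TQw+(\sqrt\tau+u^Tw)^2,\qquad\sigma'\|x\|^2\le\sigma\|w\|^2+2\sigma'\tau.$$

Minimizing the sum of the right-hand sides over $w$ gives $\pi(M_+)\le\tau/(1+X)+2\sigma'\tau$. Therefore

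$$e^{\Phi(M_+,r)-\Phi(M,r)}\le(1+X)\,\frac b\tau\,\frac{\tau/(1+X)+2\sigma'\tau}{b}=1+2\sigma'(1+X)\le1+4\sigma.$$

By (2.6) and $0\le h\le\beta$, the increase of $\Phi$ is also at most $\log(2\chi^2/(\sigma^2c))$. The two bounds imply (2.7).

Finally, let $T$ be $M+\sigma I$ or $M+\sigma'I$. Taking $x=z$ in (2.9) gives $\|r\|_{T^{-1}}^2\ge1/(b(1+\sigma c))$, while $\|r'-r\|_{T^{-1}}\le\|r'-r\|/\sqrt{\sigma'}$. Hence $\|r'\|_{T^{-1}}/\|r\|_{T^{-1}}\in[1-\zeta,1+\zeta]$. The left-hand side of (2.8) is thus at most $2\log\frac{1+\zeta}{1-\zeta}\le6\zeta$. □

Number the updates of the algorithm consecutively by $t=1,\dots,N$. From now on, $M_t$ is the inverse preconditioner before update $t$, $\hat r_t$ is the unit model gradient of that update, and $b_t,c_t$ are the corresponding values of $b,c$. The next lemma removes the dimension from the analysis.

**Lemma 2.4** *Under Assumption A with $W=I$, and for either rule,*

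$$\sum_{t=1}^Nb_t\le2\chi N,\qquad\Psi(M_1)-\Psi(M_{N+1})\le\sigma N+\mathcal I. \tag{2.10}$$

**Proof.** By (2.5), $M_{N+1}-M_1$ is the difference of two positive semidefinite matrices of rank at most $N$. Order eigenvalues decreasingly, with $\lambda_i=0$ for $i>n$. Weyl's inequalities give

$$\lambda_i(M_{N+1})\ge\lambda_{i+N}(M_1),\qquad\lambda_i(M_{N+1}^{-1})\ge\lambda_{i+N}(M_1^{-1}).$$

Since $M_1=B^{-1}\preceq A_0\preceq\chi I$, the first inequality yields $\operatorname{tr}M_1-\operatorname{tr}M_{N+1}\le\chi N$. Taking traces in (2.5) then proves the first claim. The second inequality yields

$$\Psi(M_1)-\Psi(M_{N+1})\le\sum_{i\le N}\log(1+\sigma\lambda_i(B))\le\sigma N+\sum_{i\le n}\log^+\lambda_i(B).$$

As $A_0\succeq I$ and $A_0\succeq B^{-1}$, we have $\lambda_i(BA_0)\ge\max(1,\lambda_i(B))$. The last sum is therefore at most $\mathcal I$. □

### 2.4 Convergence Properties

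Let $C$ denote constants that depend only on $\eta_1,\eta_2,\gamma_1,\gamma_2$. We set

$$\Gamma=1+\frac1{\log\gamma_2},\quad\sigma=\frac1{40\Gamma},\quad\bar b=\frac{\chi\beta}\sigma,\quad\bar c=\frac{2e\chi^3}{\sigma^3},\quad\delta=\frac{\gamma_1(1-\eta_2)\sigma^3}{2400\,\gamma_2\,\chi^3\,\bar b\,\bar c},$$

and note that $\beta\ge1$ and $\beta/\delta\le C\chi^8$. An update is *regular* if $b_t\le\bar b$ and $c_t\le\bar c$. We write $N_b$ and $N_c$ for the numbers of updates with $b_t>\bar b$ and with $c_t>\bar c$.

Consider the iterations $k<K$, and a positive nonincreasing sequence $\epsilon_k\le\|g_k\|$. Call iteration $k$ *productive* if $D_k(s_k)\ge\delta\epsilon_k^2$, and let $K_+$ be the number of productive iterations. In an unproductive iteration, Lemma 2.2(ii) and (2.2) give

$$\|r-g_k\|\le\chi\sqrt{2\delta}\,\|g_k\|\le\tfrac12\|g_k\| \tag{2.11}$$

for every model gradient $r$ on the path up to $s_k$, and also for $r=g_{k+1}$. A regular update along a complete direction would then imply $D_k(s_k)\ge\epsilon_k^2/(8\chi\bar b\bar c)\ge\delta\epsilon_k^2$. Hence

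$$\text{in an unproductive iteration, no update along a complete direction is regular.} \tag{2.12}$$

**Lemma 2.5** *Under Assumption A and Rule K,*

$$K\le C\big[\beta(\ell K_++1)+\mathcal I+\log^+(\epsilon_0/\Delta_0)\big].$$

*The number of rejected steps obeys the same bound, with $\log^+(\Delta_0/\epsilon_{K-1})$ added inside the bracket.*

**Proof.** Define the total irregularity of the $N$ updates made in these iterations by

$$E=\sum_{b_t>\bar b}\Big(1+\log\frac{b_t}{\bar b}\Big)+\sum_{c_t>\bar c}\Big(1+\log\frac{c_t}{\bar c}\Big).$$

We bound $E$ in terms of $N$, and then $K$ and $N$ in terms of $E$.

*The irregularity.* Passing from $\Phi(M_{t+1},\hat r_t)$ to $\Phi(M_{t+1},\hat r_{t+1})$ increases $\Phi$ by at most $\beta$. Suppose that update $t$ belongs to an unproductive iteration $k$ and that update $t+1$ is regular. Under Rule K, update $t+1$ either belongs to iteration $k$ or uses $g_{k+1}$. Thus (2.11) gives $\|\hat r_t-\hat r_{t+1}\|\le4\chi\sqrt{2\delta}$. We may apply (2.8) with $r=\hat r_{t+1}$, $r'=\hat r_t$ and

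$$\zeta\le4\chi\sqrt{2\delta}\,\sqrt{2\chi\bar b\bar c/\sigma}\le\sigma/6,$$

so that the increase is at most $\sigma$. At most $\ell K_++N_b+N_c$ passages are not of this kind.

Summing (2.7) and these increases, and using (2.10) and $0\le h\le\beta$, we obtain

$$\sum_t\log^+\frac{\sigma^2c_t}{2\chi^2}\le6\sigma N+\beta(\ell K_++N_b+N_c+1)+\mathcal I.$$

If $c_t>\bar c$, its term on the left equals $\beta+1+\log(c_t/\bar c)$. These terms absorb $\beta N_c$ and leave the second sum in $E$. By (2.10), both $\beta N_b$ and the first sum in $E$ are at most $\beta\sum_tb_t/\bar b\le2\sigma N$. Hence

$$E\le10\sigma N+\beta(\ell K_++1)+\mathcal I. \tag{2.13}$$

*The radius.* Put $\vartheta=\gamma_1(1-\eta_2)/(\chi\bar c\sqrt{\bar b})$, $\epsilon_K=\epsilon_{K-1}$ and $u_k=\log^+(\vartheta\epsilon_k/\Delta_k)$. With $b,c$ taken from the first update of iteration $k$, let

$$e_k=\log^+(c/\bar c)+\tfrac12\log^+(b/\bar b).$$

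Then $\sum e_k\le E$ and $\gamma_1\widehat\Delta_k\ge\vartheta\epsilon_k\exp(-e_k)$. By (2.4), $u_{k+1}\le u_k+e_k$.

Suppose that iteration $k$ is unproductive and that its first update is regular. The second inequality of (2.4) shows that the accepted radius satisfies

$$\Delta<2\delta\sqrt{\bar b}\,\epsilon_k\le\vartheta\epsilon_k/\gamma_2<\gamma_1\widehat\Delta_k.$$

Hence $\Delta=\Delta_k$ and $\Delta_{k+1}=\gamma_2\Delta_k$, so that $u_{k+1}\le u_k-\log\gamma_2$. There are at most $(u_0+E)/\log\gamma_2$ such iterations. At most $E$ iterations have an irregular first update, and therefore

$$K\le K_++\Gamma(E+u_0). \tag{2.14}$$

*Conclusion.* By (2.12), an unproductive iteration contains at most one regular update. Thus

$$N\le\ell K_++K+E\le2\ell K_++2\Gamma E+\Gamma u_0.$$

Since $10\sigma=1/(4\Gamma)$, substitution in (2.13) gives $E\le3\beta(\ell K_++1)+2\mathcal I+u_0$. With (2.14) and $\vartheta\le1$, this proves the bound on $K$.

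If $K_-$ steps were rejected, then

$$\vartheta\epsilon_K\exp(-u_0-E)\le\Delta_K\le\gamma_1^{K_-}\gamma_2^K\Delta_0.$$

Since $\log(1/\vartheta)\le C\beta$, the bound on $K_-$ follows. □

**Theorem 2.6** *Apply Algorithm 2.1 with Rule K, and suppose that Assumption A holds. If $\|g_k\|_{W^{-1}}>\epsilon$ for all $k<K$, then $K$ and the number of evaluations of $f$ in these iterations are at most*

$$C\Big[\ell\chi^8\Big(1+\frac F{\epsilon^2}\Big)+\log\det(I_m+R^{-1}H_0BH_0^T)+\Big|\log\frac{\Delta_0}\epsilon\Big|\Big]. \tag{2.15}$$

*In particular, either the algorithm stops at a stationary point or $\liminf_k\|g_k\|=0$.*

*If, in addition, $\|g_k\|_{W^{-1}}^2\ge2\mu(f(x_k)-\inf f)$ for some $\mu>0$ and all $k$, then $f(x_K)-\inf f>\epsilon$ implies*

$$K\le C\Big[\ell\chi^8\Big(1+\frac1\mu\log\frac F\epsilon\Big)+\mathcal I+\log^+\frac{\|g_0\|_{W^{-1}}}{\Delta_0}\Big].$$

**Proof.** A productive iteration decreases $f$ by at least $\eta_1\delta\epsilon_k^2$. For the first claim take $\epsilon_k=\epsilon$, so that $K_+\le F/(\eta_1\delta\epsilon^2)$. For the second take $\epsilon_k^2=2\mu(f(x_k)-\inf f)$, so that $K_+\le\log(F/\epsilon)/(2\eta_1\delta\mu)$. Then apply Lemma 2.5. □

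If the inner loop is limited to $j_{\max}$ iterations, the number of products with the matrices $A_k$ is at most $j_{\max}$ times (2.15). In the setting of Lemma 2.1, and for given $L$ and $f(x_0)$, the size of the Jacobian is thus paid for once, and logarithmically. An additive cost could also be obtained by forming $H_0$ and preconditioning with $A_0^{-1}$. Here it is achieved by the updates alone.

The order $\epsilon^{-2}$ cannot be improved. With $B=I$, every step satisfies $\|s\|\le2\|g_k\|$. An objective that is affine with slope $2\epsilon$ on a ball of radius $1/\epsilon$ about $x_0$ therefore requires $\epsilon^{-2}/4$ iterations. After a smooth cutoff, the last step of the appendix puts such an objective in the form (2.1), with $\chi$, $F$ and $\mathcal I$ bounded.

## 3 The Steihaug-Toint Method without the Cut Direction

Under Rule D, no update is made when the first direction is cut. A poor preconditioner can then stay in use for a long time. We first show that the method still converges.

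**Theorem 3.1** *Apply Algorithm 2.1 with Rule D, and suppose that Assumption A holds. If $\|g_k\|_{W^{-1}}>\epsilon$ for all $k<K$, then*

$$K\le\Big(1+\frac\epsilon{\Delta_0}\Big)\exp\Big(C\Big[\ell\chi^8\Big(1+\frac F{\epsilon^2}\Big)+\mathcal I\log(2\chi)\Big]\Big).$$

*In particular, either the algorithm stops at a stationary point or $\liminf_k\|g_k\|=0$.*

**Proof.** Take $\epsilon_k=\epsilon$. All updates are along complete directions, so (2.12) gives $N\le\ell K_++N_b+N_c$. By (2.10), $N_b\le N/20$. Summing (2.6) gives

$$N_c\log(\sigma\bar c)\le N(\log(2\chi)+\sigma)+\mathcal I.$$

Since $\log(\sigma\bar c)\ge3(\log(2\chi)+\sigma)\ge1$, we obtain $N_c\le N/3+\mathcal I$, and hence $N\le2(\ell K_++\mathcal I)$.

The projectors in (2.3) have norm at most $\sqrt\chi$, so $\|P_+\|\le\chi\|P\|+1$. Moreover $\|P_0\|\le e^{\mathcal I}$, by the proof of Lemma 2.4. Together with (2.5), this gives

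$$c(P_k,g_k)\le c^*:=e^{\mathcal I}(2\chi)^N,\qquad b(P_k,g_k)\le b^*:=\chi(N+1).$$

By (2.4) and induction on the radius,

$$D_k(s_k)\ge\frac12\min\Big(\frac{\Delta_0\epsilon}{\sqrt{b^*}},\frac{\gamma_1(1-\eta_2)\epsilon^2}{\chi b^*c^*}\Big).$$

Thus $K\le C(1+\epsilon/\Delta_0)\chi b^*c^*F/\epsilon^2$. Inserting the bound on $N$ and $K_+\le F/(\eta_1\delta\epsilon^2)$ completes the proof. □

We next show that the exponential is attained. We prescribe a run in the plane and then find a problem that produces it. Let

$$\mathcal C=\{s\in\mathbb R^2:\ s^{(1)}>0,\ |s^{(2)}|\le2s^{(1)}\}.$$

**Lemma 3.2** *Let $x_0=0,x_1,\dots,x_T$ and $g_0,\dots,g_T$ lie in $\mathbb R^2$, with $s_k=x_{k+1}-x_k\in\mathcal C$. Suppose that the following hold for some $C_1\ge1$.*

*(a) $\|g_k\|\le C_1$, $\|g_{k+1}-g_k\|\le C_1\|s_k\|$ and $\sum_k|g_k^Ts_k|\le C_1$.*

*(b) Finitely many points $z$ are given, each attached to an index $k$, such that $d=\|z-x_k\|$ satisfies $0<d\le C_1$ and $|g_k^T(z-x_k)|\le C_1d^2$. The balls of radius $d/C_1$ about these points are disjoint and contain no iterate.*

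*(c) Some iterates, at mutual distances at least $1/C_1$, are assigned symmetric matrices with eigenvalues in $[2,96]$.*

*Then there is a map $\mathcal H:\mathbb R^2\to\mathbb R^3$ such that $f=\frac12\|x\|^2+\frac12\|\mathcal H(x)\|^2$ satisfies*

$$\nabla f(x_k)=g_k,\qquad f(x_{k+1})=f(x_k)+g_k^Ts_k,\qquad f(z)\ge f(x_k). \tag{3.1}$$

*Its Gauss-Newton matrix takes the assigned values and has norm at most $1600$ everywhere. The Lipschitz constants of $\mathcal H'$ and $\nabla f$, and the number $f(0)-\inf f$, are bounded in terms of $C_1$ alone.*

The proof is given in the appendix.

**Theorem 3.3** *Fix the parameters and the inner stopping rule of Algorithm 2.1. There is a constant $C_2$ with the following property. For every sufficiently small $\epsilon>0$, there is a problem (2.1) with $n=2$, $m=3$, $B=I$, $R=I$ and $x_0=x_b=0$ such that*

- *the Gauss-Newton matrix has its eigenvalues in $[1,1600]$ everywhere;*
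- *$\mathcal H'$ and $\nabla f$ are $C_2$-Lipschitz, and $F\le C_2$;*
- *under Rule D, $\|g_k\|>\epsilon$ for all $k\le3^{1/\epsilon^2}$.*

*Assumption A thus holds with $W=I$, and $\chi$, $F$ and $\mathcal I$ are bounded independently of $\epsilon$.*

**Proof.** The constants implied by $O$ and $\asymp$ depend only on the parameters of the algorithm. By (3.1), every prescribed step will have $\rho\ge1$ and every point $z$ will be rejected.

The run uses two kinds of moves. Learning steps make the preconditioner worse. Double steps leave it unchanged and cover, for very little decrease in $f$, the distance that a Lipschitz Jacobian needs in order to change.

*Learning steps.* For $j\ge1$, let $\varsigma=(-1)^j$ and

$$v_j=\begin{pmatrix}1\\2\varsigma\end{pmatrix},\qquad w_j=\begin{pmatrix}1\\\varsigma\end{pmatrix},\qquad\mathcal A_j=14\,(v_jv_j^T+w_jw_j^T)^{-1}=14\begin{pmatrix}5&-3\varsigma\\-3\varsigma&2\end{pmatrix}.$$

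The eigenvalues of $\mathcal A_j$ lie in $[2,96]$, $v_j^T\mathcal A_jv_j=14$ and $v_j^T\mathcal A_jw_j=0$. Let $\Pi_0=I$, and let $\Pi_j$ be the update of $\Pi_{j-1}$ along $v_j$ with the matrix $\mathcal A_j$. The left factor in (2.3) is then the projector onto $w_j$ along $v_j$. For $j\ge2$ we have $v_{j-1}=-3v_j+4w_j$ and $w_{j-1}=-2v_j+3w_j$, and the same relations hold with $j$ and $j-1$ exchanged. Hence

$$\Pi_j=\tfrac1{14}v_jv_j^T+\Lambda_jw_jw_j^T,\qquad\Lambda_1=5,\qquad\Lambda_j=9\Lambda_{j-1}+\tfrac87. \tag{3.2}$$

The $j$th learning step is made with the preconditioner $\Pi_{j-1}$ and some radius $\Delta$. We assign the matrix $\mathcal A_j$ to the current iterate. With $M=\Pi_{j-1}^{-1}$, we prescribe $g=-\mu Mv_j$ for a number $\mu>0$ chosen below.

Let $a=v_j^TMv_j$ and $\omega=w_j^TMv_j/a$. For $j=1$, $a=5$ and $\omega=3/5$. For $j\ge2$, $a=126+16/\Lambda_{j-1}$ and $a\omega=84+12/\Lambda_{j-1}$. In all cases $5\le a\le130$ and $3/5\le\omega\le3/4$. The two PCG iterates are

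$$s'=\frac{\mu a}{14}v_j,\qquad s''=\frac{\mu a}{14}(v_j+\omega w_j).$$

The Cauchy-Schwarz inequality gives

$$\|s''\|_M\ge v_j^TMs''/\sqrt a=(1+\omega^2)\|s'\|_M>\tfrac54\|s'\|_M.$$

Choose $\mu$ such that $\Delta=\frac54\|s'\|_M$. The first direction is then complete, and the second is either cut or never started. Rule D therefore produces $\Pi_j$.

The step lies on the segment $[s',s'']\subset\mathcal C$ and has length $\asymp\Delta$. The next radius is $\Delta$ or $\gamma_2\Delta$. Since $\|M\|\le96$, we have $\|g\|=O(\Delta)$. Also $\|g\|\ge\mu a/\sqrt5=56\Delta/(5\sqrt{5a})>\Delta/3$.

*Double steps.* Let the preconditioner be $\Pi=\Pi_j$, and drop the index $j$. For $\varrho>0$ and $1\le\xi\le\sqrt\Lambda$, put

$$g(\varrho,\xi)=-\varrho\,\Pi^{-1}(v+\xi w).$$

Then $\|g\|_\Pi^2=\varrho^2(14+\xi^2/\Lambda)$, $\|g\|=O(\varrho)$, and $\|g\|\ge|g^Tv|/\sqrt5\ge6\varrho$. We also have $\|v+\xi w\|^2\le14\xi^2$. For any Gauss-Newton matrix of norm at most $1600$, the first PCG iterate therefore has $\Pi^{-1}$-norm larger than $\varrho/(1600\xi^2)$. Consequently, for every radius $\Delta'\le\varrho/(1600\xi^2)$, the first direction is cut and the trial step is

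$$s=\frac{\Delta'(v+\xi w)}{\sqrt{14+\xi^2/\Lambda}}\in\mathcal C,\qquad\|s\|\asymp\Delta'\xi,\qquad|g^Ts|\le4\Delta'\varrho. \tag{3.3}$$

This step does not depend on the Gauss-Newton matrix, and it causes no update.

Fix an integer $\nu$ such that $\zeta=\gamma_1^\nu\gamma_2^2\le\frac12$. Set $\kappa=5\gamma_1^{-\nu}$ and $\bar\Delta=3\epsilon$. A double step starting with radius $\Delta$ uses

$$\xi^2=\max(1,\bar\Delta/\Delta),\qquad\varrho=1600\gamma_2\kappa^2\max(\Delta,\bar\Delta)=1600\gamma_2\kappa^2\Delta\xi^2,$$

and is allowed if $\kappa^2\xi^2\le\Lambda$. It consists of two iterations, with gradients $g(\varrho,\xi)$ and $g(\varrho,\kappa\xi)$.

- In an *expanding* double step no trial is rejected, and the radius is multiplied by $\gamma_2^2$.
- In a *shrinking* double step the first $\nu$ trials of the first iteration are rejected, and the radius is multiplied by $\zeta$.

All trial radii are at most $\gamma_2\Delta$, so (3.3) applies throughout. All trial steps have length $\asymp\Delta\xi$.

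*The schedule.* Let $j_0\ge1$ be the first index with $\Lambda_{j_0}\ge\kappa^2/\zeta$. Put $J=j_0+\lceil\epsilon^{-2}\rceil$, and suppose that $\bar\Delta\le\Delta_0$. For $j\ge j_0$, let $\Delta_j^*=\kappa^2\bar\Delta/(\zeta\Lambda_j)\le\bar\Delta$. The run begins with the learning steps $1,\dots,j_0$. Then, for $j=j_0,\dots,J$, it goes through four phases.

1. Make shrinking double steps until $\Delta\le\Delta_j^*$.
2. Make double steps, shrinking if $\Delta>\Delta_j^*$ and expanding otherwise, until the first coordinate has advanced by at least one during this phase.
3. Make expanding double steps until $\Delta\ge\bar\Delta$.
4. Make learning step $j+1$.

The final point receives the gradient of its predecessor.

Every double step starts with $\Delta\ge\zeta\Delta_j^*$, so it is allowed. Every learning step has $\Delta\ge\bar\Delta$. All gradients therefore have norm larger than $\epsilon$.

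In phase 2 we have $\Delta\asymp\epsilon/\Lambda_j$ and $\xi\asymp\sqrt{\Lambda_j}$. The steps have length $\asymp\epsilon/\sqrt{\Lambda_j}$, so the phase contains $\asymp\sqrt{\Lambda_j}/\epsilon$ iterations. By (3.2), $\Lambda_J\ge9^{1/\epsilon^2}$. For small $\epsilon$, the run is thus longer than $3^{1/\epsilon^2}$.

It remains to verify the hypotheses of Lemma 3.2 with $C_1=O(1)$.

*Hypothesis (a).* All radii and gradients are $O(1)$. By (3.3), phase 2 contributes $O(\epsilon/\sqrt{\Lambda_j})$ to $\sum|g_k^Ts_k|$. The radii in phases 1 and 3 form geometric sequences, so phases 1, 3 and 4 contribute $O(\epsilon^2)$ for each $j$. The exception is the first phase 1, which contributes $O(1)$, as do the initial learning steps. The total is

$$O(1)+O(J\epsilon^2)+O\Big(\epsilon\sum_j\Lambda_j^{-1/2}\Big)=O(1).$$

Now consider two consecutive gradients. If both belong to double steps with the same $\varrho$, then, since $\|\Pi^{-1}w\|=O(1/\Lambda)$ and $\xi^2\le\Lambda$, they differ by

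$$O(\varrho\xi/\Lambda)=O(\varrho/\xi)=O(\Delta\xi)=O(\|s_k\|).$$

In every other case the radius is at least a constant multiple of $\bar\Delta$. Both gradients are then $O(\Delta)$, while $\|s_k\|\asymp\Delta$.

*Hypothesis (b).* Consider a shrinking double step from $x_k$, and let $d_0\asymp\Delta\xi$ be the first coordinate of its first trial step. Measured from $x_k$, the rejected points have first coordinates $\gamma_1^id_0$ for $0\le i<\nu$, and $x_{k+1}$ has first coordinate $\gamma_1^\nu d_0$. By (3.3), the next step advances the first coordinate by at least

$$\gamma_1^\nu\kappa\Delta\xi/\sqrt{15}\ge4\Delta\xi/\sqrt{14}\ge2d_0.$$

The balls of radius $(1-\gamma_1)\gamma_1^\nu d_0/3$ about the rejected points are therefore disjoint, and they lie in the open vertical strip between $x_{k+1}$ and $x_{k+2}$. Moreover, $|g_k^T(z-x_k)|\le4\Delta\varrho=O(d_0^2)$ and $d_0=O(1)$.

*Hypothesis (c).* Consecutive learning points are separated either by one of the initial steps, of length $\asymp\Delta_0$, or by a phase 2.

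Lemma 3.2 now provides the problem. By induction on $k$, Algorithm 2.1 follows the prescribed run on it. □

In this run an accepted step has at most one complete direction, and a rejected step has none. Theorem 3.3 therefore also holds if the last complete directions are selected instead of the first, or if complete directions of rejected steps are used as well. On the same problems, Rule K needs only $O(\epsilon^{-2})$ iterations, and so does the method without any update.

For $\ell=1$, learning steps have the same effect under both rules. The growth (3.2) is thus possible under Rule K too, so Theorem 2.6 cannot be obtained from a bound on $P_k$ in terms of $\chi$ and $\mathcal I$.

## 4 Conclusions

Under Assumption A, an accumulated quasi-Newton preconditioner can define the trust-region norm without any safeguard, and the method still produces gradients that approach zero along a subsequence. Its worst-case efficiency depends on a single pair. Discarding directions cut by the boundary gives complexity $\exp(\Theta(\epsilon^{-2}))$. Always keeping the first direction gives $\Theta(\epsilon^{-2})$, with an additive logarithmic cost for the conditioning. The extra pair is free in the primal space, where $A_kp_0$ has already been computed. In the dual recurrences of Gratton et al. (2013), it requires one more product with $HBH^T$.

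The results have several limitations. The power $\chi^8$ is not optimized, and we prove only $\liminf_k\|g_k\|=0$. The upper bounds concern updates along leading directions, in exact arithmetic, and the total number of stored pairs grows with the number of iterations. The example of Theorem 3.3 has a large residual: $f(x_0)-\inf f$ is bounded, but $f(x_0)$ is not. Whether exponential behaviour can occur when $f(x_0)$ is also bounded remains open.

## Appendix: Proof of Lemma 3.2

We use Whitney's extension theorem in the following form (Stein 1970, Chapter VI, Theorem 4). Let values $\varphi(x)$ and vectors $g(x)$ be given on a closed subset of $\mathbb R^2$. Suppose that they are bounded by $C'$ and satisfy

$$\|g(x)-g(x')\|\le C'\|x-x'\|,\qquad|\varphi(x)-\varphi(x')-g(x')^T(x-x')|\le C'\|x-x'\|^2.$$

Then $\varphi$ has a $C^1$ extension whose gradient is $g$ on that set. The extension, its gradient and the Lipschitz constant of its gradient are bounded by an absolute multiple of $C'$.

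Below, $O(\cdot)$ depends only on $C_1$. We fix a smooth function $\psi:[0,\infty)\to[0,1]$ with $\psi=1$ on $[0,\frac12]$, $\psi=0$ on $[1,\infty)$ and $|\psi'|\le3$.

*The objective.* Set $\varphi(x_k)=\sum_{i<k}g_i^Ts_i$. Since the steps lie in $\mathcal C$,

$$\sum_{i\le l<k}\|s_l\|\le\sqrt5\,\|x_k-x_i\|\qquad\text{for }i<k.$$

By (a), $\|g_l-g_{l'}\|=O(\|x_k-x_i\|)$ whenever $i\le l,l'\le k$. For $g'=g_i$ or $g'=g_k$, we therefore have

$$\varphi(x_k)-\varphi(x_i)-g'^T(x_k-x_i)=\sum_{i\le l<k}(g_l-g')^Ts_l=O(\|x_k-x_i\|^2).$$

Whitney's theorem thus provides a bounded extension $\varphi$ with bounded and Lipschitz gradient.

By (b), $\varphi(z)\ge\varphi(x_k)-C_3d^2$ for some $C_3=O(1)$. For each $z$, add the function $C_3d^2\psi(C_1\|x-z\|/d)$ to $\varphi$. These functions have disjoint supports and are $O(1)$ together with their first two derivatives. They do not change the data at the iterates. Hence $\varphi$ now satisfies (3.1).

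*The assigned matrices.* Let $y_j$ be the iterates in (c), and $\mathcal A_j$ their matrices. For matrices $S_j$ with $\|S_j\|^2\le95$, to be chosen below, define $\mathcal H_2:\mathbb R^2\to\mathbb R^2$ by

$$\mathcal H_2(x)=\sum_j\psi(2C_1\|x-y_j\|)\,S_j(x-y_j).$$

At each point, at most one term is nonzero. Thus $\mathcal H_2$ is $O(1)$, and $\mathcal H_2'$ is $O(1)$-Lipschitz with norm at most $4\sqrt{95}$. Also $\mathcal H_2(y_j)=0$ and $\mathcal H_2'(y_j)=S_j$.

*The least-squares form.* Take $R_0\ge1$ such that the ball of radius $R_0/2$ contains all the points and supports used above. Put

$$\psi_0(x)=\psi(\|x\|/R_0),\qquad G=\psi_0\cdot\big(\varphi-\tfrac12\|x\|^2\big)-\tfrac12\|\mathcal H_2\|^2.$$

Uniformly in the $S_j$, we have $G=O(R_0^2)$ and $\nabla G=O(R_0)$, and $\nabla G$ is $O(1)$-Lipschitz. We may therefore fix $\Omega$, independently of the $S_j$, so large that $\mathcal H_1=\sqrt{\Omega^2+2G}$ is well defined and has a $1$-Lipschitz gradient of norm at most $1$.

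Since $\mathcal H_2(y_j)=0$, the vector $\nabla\mathcal H_1(y_j)$ does not depend on the $S_j$. We choose

$$S_j=\big(\mathcal A_j-I-\nabla\mathcal H_1(y_j)\nabla\mathcal H_1(y_j)^T\big)^{1/2},$$

which is possible because $2I\preceq\mathcal A_j\preceq96I$.

For $\mathcal H=(\mathcal H_1,\mathcal H_2)$, the Gauss-Newton matrix equals $\mathcal A_j$ at $y_j$, and its norm is everywhere at most $2+16\cdot95<1600$. Finally,

$$f=\tfrac12\Omega^2+\psi_0\varphi+\tfrac12(1-\psi_0)\|x\|^2.$$

This function satisfies (3.1), has an $O(1)$-Lipschitz gradient, and satisfies $f(0)-\inf f\le\sup|\varphi|=O(1)$. □
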